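\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\X}{{\cal X}}
\newcommand{\Ord}{{\cal O}}
\newcommand{\E}{\mathbb{E}}

\title{The Optimal Redundancy of Universal\\ Information Engines with Large Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy
\maketitle

\begin{abstract}
We study cascades of autonomous, continuous--time, detailed--balance ratchets that extract work from an individual sequence, one segment at a time. A segment consists of $q$ letters from an alphabet of fixed size $A$, and the work is compared with the target set by the empirical entropy of the letters. Merhav showed that the minimax redundancy of memoryless engines is $kT\ln S_q(A)$ per segment, where $S_q(A)$ is the Shtarkov sum, and asked whether memory can reduce it, perhaps to a total regret that is logarithmic in the length $N$ of the tape. We prove that with $s$ joint internal states and any number of stages, the minimax redundancy per segment on long tapes is
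\[
\Bigl(\frac{\pi^2}{2}+o(1)\Bigr)\,kT\,\frac{\ln S_q(A)}{\ln s}
\]
as $q\to\infty$ and $\ln s/(\ln q\,\ln^*q)\to\infty$, where $\ln^*$ is the iterated logarithm. For every fixed $q\ge4$, it is of order $1/\ln s$. Memory therefore removes the redundancy, but exponentially more states are needed than in universal coding. For every fixed segment length, engines with polynomially many states in $N$ have worst--case regret $\Omega(N/\ln N)$, and logarithmic regret would require $\ln s=\Omega(\sqrt N)$. The converse rests on a bound on how much one ratchet can hide of the identity of the source, in terms of its dissipation and its number of states.
\end{abstract}

\section{Introduction}

An information ratchet \cite{MJ12} lifts a weight with energy drawn from a single heat bath, and pays for it by randomizing a tape. Merhav \cite{Merhav26} recently developed a theory of such devices for individual sequences over a finite alphabet $\X$. An engine in that theory is a cascade of ratchets with fixed energy levels, all acting on segments of $m$ cells, and ${\cal E}(m,s)$ is the class of engines whose ratchets have at most $s$ joint internal states.

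Let $m=qp$, and view a segment as $q$ letters from an alphabet of size $A=|\X|^p$. A universal engine should extract about $kT[\ln|\X|-\hat H_p(x^N)/p]$ per cell from every tape $x^N$, where $\hat H_p(x^N)$ is the empirical entropy of the letters. Let $R(m,s)$ be the least worst--case shortfall from this target on long tapes, per cell and in units of $kT$. For memoryless engines, \cite[Theorem~5]{Merhav26} gives
\begin{equation}\label{eq:memoryless}
R(m,1)=\frac{\ln S_q(A)}{m},
\end{equation}
where $S_q(A)$ is the Shtarkov sum. For $s>1$, the lower bound of \cite{Merhav26} vanishes as $N\to\infty$, and no upper bound better than \eqref{eq:memoryless} is given. It is asked in \cite[Section~9]{Merhav26} whether memory can reduce the redundancy, for instance by running a sequential universal code with total regret $O(\ln N)$.

We show that memory does reduce the redundancy, but far more slowly than the analogy with coding suggests. With $\X$ and $p$ fixed, our results are as follows.
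\begin{enumerate}[label=(\roman*),leftmargin=*]
\item As $q\to\infty$ and $\ln s/(\ln q\,\ln^*q)\to\infty$,
\begin{equation}\label{eq:main}
R(m,s)=\Bigl(\frac{\pi^2}{2}+o(1)\Bigr)\frac{R(m,1)}{\ln s}.
\end{equation}
The same relation holds up to constant factors whenever $q\ge4$ and $\ln s$ exceeds a constant multiple of $\ln q\,\ln^*q$ (Theorem~\ref{thm:main}). The formula fails when $\ln s$ is a small multiple of $\ln q$.
\item The converse (Theorem~\ref{thm:conv}) applies to every finite $N$ and every number of stages. It shows that for every fixed $m$ and every $s\ge2$, the worst--case total regret is at least $cN/\ln s-\ln s$, with $c>0$ independent of $N$ and $s$. This excludes logarithmic regret whenever $\ln s=o(\sqrt N)$ (Corollary~\ref{cor:horizon}).
\item The upper bound (Theorem~\ref{thm:ach}, for $q\ge4$) is attained on all individual sequences by explicit engines. One ratchet estimates the letter frequencies and occasionally writes its estimate on the tape, from which the later ratchets copy it.
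\end{enumerate}

These results locate a limit of the correspondence between codes and engines established in \cite{Merhav26}. An adaptive code needs one copy of its estimate of the source. An adaptive engine has to transform the tape in many small steps, each performed by a different ratchet, and a ratchet cannot consult the memory of another. An estimate that is accurate enough for $q$ letters takes about $\ln S_q(A)$ nats, so the engine can afford about $K=\ln s/\ln S_q(A)$ copies of it. Moving between nearly disjoint distributions in $K$ steps dissipates about $\pi^2/(2K)$, which is \eqref{eq:main} per segment. The main task is to prove that nothing else does better, including dividing the estimate among many small ratchets and correlating the ratchets with the tape.

Sections~\ref{sec:prelim} and~\ref{sec:model} fix the notation and the model. Section~\ref{sec:conv} proves the converse, Section~\ref{sec:ach} constructs the engines, and Section~\ref{sec:opt} puts the two together. Section~\ref{sec:disc} discusses what remains open, and the appendices contain two technical lemmas.

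\subsection{Related work}

\paragraph{Ratchets with memory.} Boyd, Mandal and Crutchfield \cite{BMC17} used memory to draw work from temporal correlations of a known source. Stopnitzky, Still, Ouldridge and Altenberg \cite{SSOA19} found, for two--state ratchets on an alternating tape, that continuous--time dynamics sharply reduces this work. Boyd, Crutchfield and Gu \cite{BCG22} related the choice of a work--maximizing agent to maximum--likelihood estimation. Here the estimation must be carried out by the autonomous engine itself, and our converse uses only i.i.d.\ tapes with unknown letter probabilities. The closest work is \cite{Merhav26}, from which we take the model, the quasi--static cascade and the averaging over a random position.

\paragraph{Bounds on dissipation.} We use the mismatch--cost identity of Kolchinsky and Wolpert \cite{KW17} and the relaxation inequality of Shiraishi and Saito \cite{SS19}. That a process of $K$ small steps dissipates about $1/(2K)$ times its squared thermodynamic length goes back to Nulton et al.\ \cite{NSAA85}. Rolandi, Abiuso and Perarnau--Llobet \cite{RAP23} exploited the fact that this length need never exceed $\pi$, however large the system. This is the origin of the constant in our upper bound. Those results concern a known initial distribution and involve no memory constraint. Reeb and Wolf \cite{RW14} bounded the cost of erasure with a finite reservoir by controlling the variance of a log--probability in terms of a dimension. Lemma~\ref{lem:stage} below is in that spirit, but it needs a variance bound that depends jointly on the size of one ratchet and on the progress made by the cascade.

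\paragraph{Universal coding with finite memory.} The Krichevsky--Trofimov code \cite{KT81} has regret $O(\ln N)$ and stores only letter counts. With a fixed number $s$ of states, the optimal redundancy on individual binary sequences decays polynomially in $s$ \cite{MF04}. Our estimator is a minor variant of Ryabko's imaginary sliding window \cite{Ryabko08}. The use of a grid of distinguishable sources in the converse is standard in universal coding \cite{Rissanen84}.

\section{Notation and Preliminaries}\label{sec:prelim}

Logarithms are natural, and work is measured in units of $kT$. Entropy, mutual information and divergence are denoted by $H$, $I$ and $D$. We write $d(\cdot\|\cdot)$ for the binary divergence, and $\chi^2(P\|Q)=\sum(P-Q)^2/Q$, so that $D\le\chi^2$. The positive and negative parts of a number $t$ are $t_+$ and $t_-$. The iterated logarithm $\ln^*q$ is the number of applications of $\ln$ that bring $q$ down to at most $1$.

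The alphabet $\X$, with $|\X|\ge2$, and the integer $p$ are fixed. A \emph{letter} is an element of $\X^p$, and $A=|\X|^p$. A \emph{segment} is a string of $q$ letters, or $m=qp$ cells. A tape $x^N$ consists of $J=N/m$ segments. The empirical distribution of its letters is $\hat P_p$, and $\hat H_p(x^N)=H(\hat P_p)$. Constants implied by $O(\cdot)$ depend only on $A$, unless stated otherwise.

The \emph{type} $t(b)$ of a segment $b$ is the empirical distribution of its letters, and ${\cal T}_t$ is the set of segments of type $t$. For a distribution $\theta$ on the letters,
\begin{equation}\label{eq:multinomial}
Q_\theta(t)=|{\cal T}_t|\prod_a\theta_a^{qt_a}
\end{equation}
is the law of the type of $q$ independent letters drawn from $\theta$. The Shtarkov sum is $S_q(A)=\sum_be^{-qH(t(b))}\ge A$, and it satisfies \cite{Shtarkov87,XB00}
\begin{equation}\label{eq:shtarkov}
\ln S_q(A)=\frac{A-1}{2}\ln q+O(1).
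\end{equation}

\section{System Model}\label{sec:model}

We use the model of \cite[Section~3]{Merhav26} without change.

\paragraph{A single ratchet.} A ratchet has finitely many internal states, called \emph{ratchet states}. A \emph{Markov state} $z$ is a pair consisting of a segment and a ratchet state, and it has a fixed energy $E(z)$. In one \emph{cycle}, the ratchet takes the next segment, and the Markov state evolves for a fixed time $\tau$ as a continuous--time Markov chain. The rates of the chain are in detailed balance with $\Pi(z)\propto e^{-E(z)}$ and are otherwise arbitrary; in particular, some may vanish. If the cycle leads from $z$ to $z'$, it yields the work $E(z')-E(z)$. The segment is then released, and the ratchet state is kept for the next cycle.

\paragraph{Engines.} An engine is a cascade of finitely many ratchets, called \emph{stages}, each of which reads the output of the preceding one. If stage $r$ has $s_r$ ratchet states, $r=1,\ldots,L$, the engine belongs to ${\cal E}(m,s)$ when $s_1\cdots s_L\le s$. A stage with $s_r=1$ is \emph{memoryless}. All engines here are fixed in advance: neither their design nor the distribution of their initial ratchet states depends on the input. With $\langle W_N(x^N)\rangle$ denoting the expected total work, the \emph{shortfall} is
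\begin{equation}
\Delta(x^N)=\ln|\X|-\frac{\hat H_p(x^N)}{p}-\frac{\langle W_N(x^N)\rangle}{N}.
\end{equation}

\begin{Definition}[Redundancy]
For a given engine, let $\Delta_N=\max_{x^N}\Delta(x^N)$, and call $N\Delta_N$ its \emph{regret}. The \emph{optimal redundancy} is
\begin{equation}
R(m,s)=\inf_{{\cal E}(m,s)}\ \limsup_{N\to\infty}\Delta_N,
\end{equation}
where $N$ runs through the multiples of $m$.
\end{Definition}

\section{The Converse Bound}\label{sec:conv}

We feed the engine with an i.i.d.\ tape whose letter distribution $\Theta$ is chosen at random. An input segment reveals $\Theta$, whereas an output segment of a good engine is nearly uniform and does not. We bound the share of this change that each stage can accomplish.

\subsection{The dissipation budget}

Consider a stage whose transition matrix over one cycle is $\mathsf P$. If the initial Markov state has distribution $\mu$, then, since $E=-\ln\Pi$ up to a constant, the expected work is
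\begin{equation}\label{eq:work}
H(\mu\mathsf P)-H(\mu)-\sigma(\mu),\qquad\text{where}\quad\sigma(\mu)=D(\mu\|\Pi)-D(\mu\mathsf P\|\Pi)\ge0
\end{equation}
is the dissipation. The two parts of the next lemma are due to \cite{KW17} and \cite{SS19}, respectively. We include their short proofs.

\begin{Lemma}\label{lem:cycle}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $V\to Z\to Z'$ is a Markov chain whose second step is $\mathsf P$, then $\E\sigma(P_{Z|V})=\sigma(P_Z)+I(V;Z)-I(V;Z')$. In particular, $\sigma$ is convex.
\item For every $\mu$, $D(\mu\|\mu\mathsf P)\le\sigma(\mu)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For (a), apply the identity $\E D(P_{Z|V}\|\Pi)=D(P_Z\|\Pi)+I(V;Z)$ to $Z$ and to $Z'$, and subtract. Convexity follows from $I(V;Z)\ge I(V;Z')$.

For (b), let $\mathsf Q$ be the transition matrix over time $\tau/2$. It is reversible with respect to $\Pi$, and $\mathsf P=\mathsf Q^2$. By reversibility, the divergence between the joint distributions $\mu(z)\mathsf Q(z,\tilde z)$ and $(\mu\mathsf Q)(\tilde z)\mathsf Q(\tilde z,z)$ equals $D(\mu\|\Pi)-D(\mu\mathsf Q\|\Pi)$, which is at most $\sigma(\mu)$. Their $z$--marginals are $\mu$ and $\mu\mathsf P$, so the claim follows by data processing.
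\end{proof}

Fix an engine in ${\cal E}(m,s)$, $s\ge2$, and a length $N=Jm$, and put
\begin{equation}\label{eq:eps}
\epsilon=m\Delta_N+\frac{\ln s}{J}.
\end{equation}
Let $\Theta$ be uniform on a set of $M\ge2$ letter distributions, to be chosen later. Given $\Theta$, let the input letters be i.i.d.\ with law $\Theta$. Choose one of the $J$ segment positions uniformly and independently. Let $Y_r$ be the content of that position after stage $r$, with $Y_0$ the input. Let $Z_r$ and $Z_r'$ be the Markov states of stage $r$ before and after its cycle at that position; their segment components are $Y_{r-1}$ and $Y_r$.

Each stage has the same transition matrix at every position, so $\Theta\to Z_r\to Z_r'$ is a Markov chain whose second step is that matrix. Put $\sigma_r=\E\sigma(P_{Z_r|\Theta})$, where $\sigma$ refers to stage $r$. Lemma~\ref{lem:cycle} gives
\begin{equation}\label{eq:two}
I(\Theta;Z_r)-I(\Theta;Z_r')\le\sigma_r,\qquad D(P_{\Theta Z_r}\|P_{\Theta Z_r'})\le\sigma_r.
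\end{equation}

\begin{Lemma}\label{lem:budget}
$I(\Theta;Y_L)+\sum_{r=1}^L\sigma_r\le\epsilon$.
\end{Lemma}

\begin{proof}
Condition on $\Theta=\theta$, and perform the $JL$ cycles one at a time. The global configuration consists of all segments and all ratchet states. A cycle changes it from $(V,Z)$ to $(V,Z')$, where $V$ is the part that does not participate. Since $I(V;Z')\le I(V;Z)$, the entropy of the configuration increases by at least $H(Z')-H(Z)$. By \eqref{eq:work}, the work of the cycle is at most this increase minus its dissipation.

The initial entropy is at least $JqH(\theta)$. By subadditivity and concavity, the final entropy is at most $JH(Y_L|\Theta=\theta)+\ln s$. By convexity, the dissipations of stage $r$ add up to at least $J\sigma(P_{Z_r|\Theta=\theta})$. Hence the expected work per segment is at most
\begin{equation}
H(Y_L|\Theta=\theta)-qH(\theta)+\frac{\ln s}{J}-\sum_r\sigma(P_{Z_r|\Theta=\theta}).
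\end{equation}
It is also at least $m\ln|\X|-qH(\theta)-m\Delta_N$, because the expected empirical entropy is at most $H(\theta)$. Average over $\theta$ and use $m\ln|\X|-H(Y_L|\Theta)\ge I(\Theta;Y_L)$.
\end{proof}

\subsection{How much one stage can hide}

Let $\Lambda=\ln M$ and $\kappa(t)=\min\{t/\Lambda,1\}$ for $t\ge0$. We measure the progress of the cascade by the truncated and normalized equivocation
\begin{equation}
F_r=\E\,\kappa\Bigl(\ln\frac1{P_{\Theta|Y_r}(\Theta|Y_r)}\Bigr)\in[0,1].
\end{equation}
We will repeatedly use the following fact (Lemma~\ref{lem:elem}(a) in Appendix~\ref{app:elem}):
\begin{equation}\label{eq:pinsker}
\E e^{-X}\le1,\quad\E X\le\sigma\qquad\Longrightarrow\qquad\E X_-\le\sqrt{2\sigma},\quad\E X_+\le\sigma+\sqrt{2\sigma}.
\end{equation}
The next lemma is the main step of the converse.

\begin{Lemma}\label{lem:stage}
If $s_r\ge2$ and $\ell_r=\min\{1,(\ln s_r)/\Lambda\}$, then
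\begin{equation}\label{eq:stage}
F_r-F_{r-1}\le\sqrt{2\sigma_r\ell_r}\,\Bigl[\sqrt{F_r(1-F_r)}+\frac{8}{\sqrt\Lambda}\Bigr]+4\sigma_r.
\end{equation}
\end{Lemma}

\begin{proof}
Write $Z=Z_r$, $Z'=Z_r'$ and $F=F_r$. Let $\mu$ and $\mu'$ be the laws of $(\Theta,Z)$ and $(\Theta,Z')$. For a Markov state $z$ with segment component $y$, define
\begin{equation}
u(\theta,z)=\ln\frac1{\mu(\theta|y)},\qquad v(\theta,z)=\ln\frac1{\mu(\theta|z)},
\end{equation}
and define $u'$ and $v'$ in the same way from $\mu'$. Since $D(\mu\|\mu')<\infty$ by \eqref{eq:two}, $u'$ and $v'$ are finite on the supports of both laws.

The quantity $v$, which involves the ratchet state as well as the segment, is almost conserved by the cycle. We therefore subtract a suitable function of it from the quantity of interest. Put
\begin{equation}
\varphi(t)=(1-F)\kappa(t)+F\kappa(t+\ln s_r),\qquad\psi=\kappa(u')-\varphi(v').
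\end{equation}
Since $F_{r-1}=\E_\mu\kappa(u)$ and $F_r=\E_{\mu'}\kappa(u')$,
\begin{equation}\label{eq:split}
F_r-F_{r-1}=\bigl[\E_{\mu'}\psi-\E_\mu\psi\bigr]+\E_\mu\bigl[\kappa(u')-\kappa(u)\bigr]+\bigl[\E_{\mu'}\varphi(v')-\E_\mu\varphi(v')\bigr].
\end{equation}

\emph{The last two terms.} Consider
\begin{equation}
X_1=(u'-u)(\Theta,Z),\qquad X_2=(v'-v)(\Theta,Z),\qquad X_3=v'(\Theta,Z')-v(\Theta,Z).
\end{equation}
Each $X_i$ is the logarithm of the ratio between the true conditional probability of $\Theta$, given $Y_{r-1}$, $Z$ and $(Z,Z')$, respectively, and another conditional probability. Thus $\E e^{-X_i}\le1$. Moreover, $\E X_1$ and $\E X_2$ are at most $D(\mu\|\mu')$ by the chain rule, and $\E X_3=I(\Theta;Z)-I(\Theta;Z')$. So $\E X_i\le\sigma_r$ by \eqref{eq:two}. The functions $\kappa$ and $\varphi$ are nondecreasing and $(1/\Lambda)$--Lipschitz. By \eqref{eq:pinsker}, the last two terms of \eqref{eq:split} add up to at most
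\begin{equation}\label{eq:lasttwo}
\frac{\E(X_1)_++\E(X_3-X_2)_+}{\Lambda}\le\frac{2\sigma_r+3\sqrt{2\sigma_r}}{\Lambda}.
\end{equation}

\emph{The second moment of $\psi$.} By Bayes' rule, $e^{u'-v'}=\mu'(z|y,\theta)/\mu'(z|y)$. Hence
\begin{equation}
\E_{\mu'}e^{v'-u'}\le1,\qquad\E_{\mu'}e^{u'-v'}\le\E_{\mu'}\frac1{\mu'(z|y)}\le s_r.
\end{equation}
Let $\tilde u$ be the point of $[v',v'+\ln s_r]$ nearest to $u'$, and let $\xi=|u'-\tilde u|$. Markov's inequality gives $\mu'\{\xi>t\}\le2e^{-t}$, so $\E_{\mu'}\xi\le2$ and $\E_{\mu'}\xi^2\le4$.

Put $f=\kappa(\tilde u)$, $a=\kappa(v')$ and $b=\kappa(v'+\ln s_r)$. Then $a\le f\le b$, $\varphi(v')=a+F(b-a)$, and $b-a\le\min\{\ell_r,\,b,\,1-a\}$. We claim that
\begin{equation}\label{eq:key}
\bigl(f-\varphi(v')\bigr)^2\le\ell_r\bigl[(1-F)^2f+F^2(1-f)\bigr].
\end{equation}
The left side is convex in $f$ and the right side is affine, so it suffices to check the endpoints. At $f=a$, the left side is $F^2(b-a)^2\le\ell_rF^2(1-a)$. At $f=b$, it is $(1-F)^2(b-a)^2\le\ell_r(1-F)^2b$. This proves \eqref{eq:key}.

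The bracket in \eqref{eq:key} has slope $1-2F\in[-1,1]$ in $f$, and it equals $F(1-F)$ at $f=F$. Since $|f-\kappa(u')|\le\xi/\Lambda$ and $\E_{\mu'}\kappa(u')=F$, its expectation is at most $F(1-F)+2/\Lambda$. By the triangle inequality,
\begin{equation}\label{eq:moment}
\sqrt{\E_{\mu'}\psi^2}\le\sqrt{\ell_r}\Bigl[\sqrt{F(1-F)}+\sqrt{2/\Lambda}\Bigr]+\frac2\Lambda.
\end{equation}

\emph{The first term.} Since $|\psi|\le1$ and $D(\mu\|\mu')\le\sigma_r$, Lemma~\ref{lem:elem}(b) bounds the first term of \eqref{eq:split} by $\sqrt{2\sigma_r\E_{\mu'}\psi^2}+\sigma_r$. Together with \eqref{eq:lasttwo} and \eqref{eq:moment}, this gives
\begin{equation}
F_r-F_{r-1}\le\sqrt{2\sigma_r\ell_r}\Bigl[\sqrt{F(1-F)}+\sqrt{\frac2\Lambda}+\frac5{\Lambda\sqrt{\ell_r}}\Bigr]+\Bigl(1+\frac2\Lambda\Bigr)\sigma_r.
\end{equation}
Finally, $\Lambda\ge\Lambda\ell_r\ge\ln2$, while $\sqrt2+5/\sqrt{\ln2}<8$ and $1+2/\ln2<4$.
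\end{proof}

Let
\begin{equation}\label{eq:omega}
\omega=\sqrt{\frac{2\epsilon\ln s}{\Lambda}}.
\end{equation}
By Lemma~\ref{lem:budget}, the constraint $\sum_r\ln s_r\le\ln s$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\sum_{r:\,s_r\ge2}\sqrt{2\sigma_r\ell_r}\le\omega.
\end{equation}

The memoryless stages may be arbitrarily many, so we treat them in groups. Let $i+1,\ldots,j$ be a maximal run of memoryless stages, and let $\bar\sigma=\sigma_{i+1}+\cdots+\sigma_j$. Then $\Theta\to Y_i\to Y_j$ is a Markov chain, and $I(\Theta;Y_i)-I(\Theta;Y_j)\le\bar\sigma$ by \eqref{eq:two}. Applying \eqref{eq:pinsker} to $X=\ln[P_{\Theta|Y_i}(\Theta|Y_i)/P_{\Theta|Y_j}(\Theta|Y_j)]$ gives $F_j-F_i\le(\bar\sigma+\sqrt{2\bar\sigma})/\Lambda$. There are at most $1+\log_2s\le3\ln s$ runs, and so
\begin{equation}\label{eq:runs}
\sum_{\rm runs}(F_j-F_i)_+\le\frac{\epsilon+\sqrt{6\epsilon\ln s}}{\Lambda}\le2\epsilon+\frac{2\omega}{\sqrt\Lambda}.
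\end{equation}

\subsection{The converse theorem}

It remains to show that $F_r$ has to travel from nearly $0$ to nearly $1$. At the output, $1-F_L=\E X_+/\Lambda$ for $X=\ln[MP_{\Theta|Y_L}(\Theta|Y_L)]$. Lemma~\ref{lem:budget} and \eqref{eq:pinsker} give
\begin{equation}\label{eq:end}
1-F_L\le\frac{\epsilon+\sqrt{2\epsilon}}{\Lambda}.
\end{equation}

At the input, $F_0\le H(\Theta|Y_0)/\Lambda$. For large $q$, let $\Theta$ range over all letter distributions whose entries are multiples of $1/n_0$, where $n_0=\lfloor\sqrt q/\ln q\rfloor$. Then $M=\binom{n_0+A-1}{A-1}$. By Chebyshev's inequality, rounding each letter frequency of $Y_0$ to the nearest multiple of $1/n_0$ recovers $\Theta$, except with probability at most $4n_0^2/q\le4/\ln^2q$. By \eqref{eq:shtarkov} and Fano's inequality,
\begin{equation}\label{eq:start}
\Lambda=(1+o(1))\ln S_q(A),\qquad F_0\le\frac{H(\Theta|Y_0)}{\Lambda}=o(1)\qquad(q\to\infty).
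\end{equation}
For the finitely many remaining values of $q$, take two different point masses, for which $\Lambda=\ln2$ and $F_0=0$. In this way, for every $q\ge1$ we have $F_0\le1/2$ and $\Lambda\ge c_1\ln S_q(A)$, with $c_1>0$ depending only on $A$.

\begin{Theorem}[Converse]\label{thm:conv}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item There is $c>0$, depending only on $A$, such that for all $q\ge1$ and $s\ge2$, every engine in ${\cal E}(m,s)$ and every $N=Jm$,
\begin{equation}
m\Delta_N+\frac{\ln s}{J}\ge c\min\Bigl\{1,\frac{\ln S_q(A)}{\ln s}\Bigr\}.
\end{equation}
\item For every $\delta\in(0,1)$ there are $q_0$ and $\epsilon_0>0$, depending only on $\delta$ and $A$, such that if in addition $q\ge q_0$, then
\begin{equation}
m\Delta_N+\frac{\ln s}{J}\ge\min\Bigl\{\epsilon_0,\ (1-\delta)\frac{\pi^2}{2}\cdot\frac{\ln S_q(A)}{\ln s}\Bigr\}.
\end{equation}
\end{enumerate}
\end{Theorem}

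\begin{proof}
(a) Summing \eqref{eq:stage} and using \eqref{eq:cs} and \eqref{eq:runs}, we get $F_L-F_0\le O(\omega+\epsilon)$. By \eqref{eq:end}, $F_L-F_0\ge\frac12-O(\epsilon+\sqrt\epsilon)$. So at least one of $\epsilon$ and $\omega$ exceeds an absolute positive constant. The claim follows from \eqref{eq:omega} and $\Lambda\ge c_1\ln S_q(A)$.

(b) We may assume $\epsilon\le\epsilon_0\le1$. For $\gamma>0$, let
\begin{equation}
\Phi(F)=\int_0^F\frac{dt}{\sqrt{t(1-t)}+\gamma}.
\end{equation}
This function is increasing and $(1/\gamma)$--Lipschitz, and $\Phi(1)\to\pi$ as $\gamma\to0$.

Consider a stage with $s_r\ge2$ and $F_r>F_{r-1}$. Since $\ell_r\le1$ and $\sigma_r\le\epsilon$, \eqref{eq:stage} gives $F_r-F_{r-1}=O(\sqrt\epsilon)$. For every $t\in[F_{r-1},F_r]$, we therefore have $\sqrt{F_r(1-F_r)}\le\sqrt{t(1-t)}+O(\epsilon^{1/4})$. If $\epsilon_0$ is small and $q_0$ is large in terms of $\gamma$, the bracket in \eqref{eq:stage} is thus at most $\sqrt{t(1-t)}+\gamma$ for all these $t$. The mean value theorem now gives
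\begin{equation}
\Phi(F_r)-\Phi(F_{r-1})\le\sqrt{2\sigma_r\ell_r}+\frac{4\sigma_r}{\gamma},
\end{equation}
which is trivially true if $F_r\le F_{r-1}$. Summing, and using \eqref{eq:cs} and \eqref{eq:runs},
\begin{equation}
\Phi(1)-\frac{F_0+1-F_L}{\gamma}\le\Phi(F_L)-\Phi(F_0)\le\omega\Bigl(1+\frac2{\gamma\sqrt\Lambda}\Bigr)+\frac{6\epsilon}{\gamma}.
\end{equation}
Choose first $\gamma$, and then $\epsilon_0$ and $q_0$. By \eqref{eq:end} and \eqref{eq:start}, we can ensure that $\omega^2\ge(1-\delta/2)\pi^2$ and $\Lambda\ge(1-\delta/2)\ln S_q(A)$. Since $\epsilon=\omega^2\Lambda/(2\ln s)$, the claim follows.
\end{proof}

\section{Universal Achievability}\label{sec:ach}

\subsection{The idea: one estimate, many copies}

Fix $q\ge4$ and an integer $K\ge2$. Choose one representative in each type class. We call the representatives \emph{ordinary} segments, denote their set by $\Ord$, and identify them with their types. One type class has $\binom q2\ge6$ members, so at least five segments are not ordinary. Five of them will serve as \emph{signals}. The engine has four parts, in the following order.
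\begin{itemize}
\item A memoryless \emph{sorter} replaces each segment by its representative. This frees the signals for communication between stages.
\item A single \emph{leader} keeps an estimate $\theta$ of the letter distribution. On rare occasions, it updates the estimate and spells it out in signals.
\item The \emph{followers} copy the estimate, and move the distribution of the ordinary segments in small steps from $Q_\theta$ to the uniform distribution $U$ on $\Ord$.
\item A memoryless \emph{heater} takes $U$ to the uniform distribution on all segments.
\end{itemize}
If every follower stored $\theta$ accurately enough, the memory of each would grow with $K$, and for fixed $q$ we would lose a factor $\ln\ln s$. The followers therefore remove the fine digits of $\theta$ first. This takes only a few stages, and the remaining followers need only the coarse digits.

\subsection{Building blocks}

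\paragraph{Resampling stages.} Each of our stages is specified by a partition of its Markov states into \emph{classes}, with a positive probability distribution $P$ on each class. States that are not mentioned form singleton classes. The energy is $E(z)=\ln[1/P(z)]$. The rate from $z$ to $z'$ is $P(z')$ within a class and zero between classes, so detailed balance holds. In a cycle, the stage does nothing with probability $e^{-\tau}$, and otherwise resamples the Markov state within its class.

Suppose that a segment $b$ is resampled by successive stages from distributions $P_1,\ldots,P_G$ on the same set. As in \cite[Section~5.2]{Merhav26}, the expected work telescopes to
\begin{equation}\label{eq:chain}
H(P_G)-\ln\frac1{P_1(b)}-\sum_{r=2}^GD(P_{r-1}\|P_r).
\end{equation}
We call the last sum the \emph{cost} of the path $P_1,\ldots,P_G$. The straight path from $P$ to $P'$ in $k$ equal steps has cost at most
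\begin{equation}\label{eq:straight}
\frac1k\max\bigl\{\chi^2(P\|P'),\chi^2(P'\|P)\bigr\},
\end{equation}
because $D(P_{r-1}\|P_r)\le k^{-2}\sum(P-P')^2/P_r$, and this expression is convex in $P_r$. In particular, memoryless stages can connect any two positive distributions at arbitrarily small cost.

\paragraph{The estimator.} Let $n=qK^2$. The state of the estimator is a vector $\nu$ of nonnegative integers $\nu_a$, indexed by the letters, with sum $n$. We think of it as an urn with $n$ balls. Its estimate is
\begin{equation}
\theta_a(\nu)=\frac{\nu_a+1}{n+A}.
\end{equation}
To \emph{update} $\nu$ with a type $t$, draw a letter from $t$, add a ball marked with that letter, and remove one of the $n+1$ balls uniformly at random. Let $\Pr(\nu'|\nu,t)$ be the law of the result.

\begin{Lemma}\label{lem:urn}
For a positive distribution $P$ on the letters, let $\Psi(\nu)=\sum_a[\ln(\nu_a!)-\nu_a\ln P_a]$. An update with type $t$ satisfies
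\begin{equation}
\E\Psi(\nu')-\Psi(\nu)\le\frac An-\sum_at_a\ln\frac{P_a}{\theta_a(\nu)}.
\end{equation}
\end{Lemma}

\begin{proof}
Adding the letter $a$ changes $\Psi$ by $\ln[(\nu_a+1)/P_a]$. If $\tilde\nu$ is the resulting vector, the removal changes $\Psi$, on average, by
\[
-\sum_b\frac{\tilde\nu_b}{n+1}\ln\frac{\tilde\nu_b}{P_b}=-\ln(n+1)-D\Bigl(\frac{\tilde\nu}{n+1}\Big\|P\Bigr)\le-\ln(n+1).
\]
Average over $a$ and use $\ln[(n+A)/(n+1)]\le A/n$.
\end{proof}

\paragraph{The path.} The next lemma, proved in Appendix~\ref{app:path}, describes what the followers do and how much they need to remember.

\begin{Lemma}\label{lem:path}
There are positive integers $B$ and $B_1,\ldots,B_G\le B$, and, for every $\nu$, a \emph{message} $w(\nu)\in\{0,1\}^B$ and positive distributions $P_1^\nu,\ldots,P_G^\nu$ on $\Ord$, with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
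\item $P_1^\nu=Q_{\theta(\nu)}$ and $P_G^\nu=U$, and $P_r^\nu$ is determined by the first $B_r$ bits of $w(\nu)$.
\item The largest cost ${\cal D}$ of these paths satisfies
\[
{\cal D}\le\frac{\pi^2}{2K}\Bigl[1+O\Bigl(\frac1{\ln q}+\frac{\ln K+\ln^*q}{K}\Bigr)\Bigr].
\]
\item If ${\cal W}_r$ is the set of all prefixes of messages that have length at most $B_r$, then
\[
\sum_{r=1}^G\ln|{\cal W}_r|\le K\,\frac{A-1}2\,\ln q\,\Bigl[1+O\Bigl(\frac{\ln\ln q}{\ln q}+\frac{\ln^*q}{K}\Bigr)\Bigr].
\]
\end{enumerate}
\end{Lemma}

\subsection{The engine}

Denote the five signals by $\#$ and $[e,\beta]$, where $e,\beta\in\{0,1\}$. The signal $\#$ starts a message, and $[e,\beta]$ carries a bit $\beta$ together with the parity $e$ of the number of bits before it. The parity prevents a follower from appending the same bit twice during one relaxation. Let $\eta\in(0,1/2]$ be a parameter; it will not affect the number of states.

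\paragraph{The sorter.} Its stages have the type classes as their classes. In each type class, they follow a straight path from the uniform distribution to a positive distribution that gives the representative probability at least $1-\eta^2/2$. By \eqref{eq:chain} and \eqref{eq:straight}, sufficiently many stages and a sufficiently long interaction time guarantee two things for every input of type $t$. The output is the representative with probability at least $1-\eta^2$, and the expected work is at least $-\ln|{\cal T}_t|-\eta$. If the output is not the representative, we say that the sorter \emph{fails}.

\paragraph{The leader.} Its ratchet states are the pairs $(\nu,i)$ with $1\le i\le B$, and the tuples $(\nu,0;\bar\nu,t)$ with $\Pr(\nu|\bar\nu,t)>0$. The first entry is the current state of the estimator, and the second counts the bits of $w(\nu)$ already sent. The states $(\nu,B)$ are called \emph{idle}. There are two kinds of classes.
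\begin{itemize}
\item \emph{Updating.} For each $t\in\Ord$ and each $\nu$, one class contains the Markov state $(t,(\nu,B))$, with probability $1-\eta$, and the states $(\#,(\nu',0;\nu,t))$, with probabilities $\eta\Pr(\nu'|\nu,t)$.
\item \emph{Sending.} For each $\nu$ and $0\le i<B$, one class contains the Markov state $([i\bmod2,\,w_{i+1}(\nu)],(\nu,i+1))$, with probability $1/2$. Its other members, which share the remaining probability equally, are all Markov states with an ordinary segment and a ratchet state whose first two entries are $\nu$ and $i$.
\end{itemize}
These classes are disjoint; the extra entries $\bar\nu,t$ serve only to separate the updating classes. Since Appendix~\ref{app:path} gives $B=O(\ln(qK))$, the logarithm of the number of states of the leader is $O(\ln(qK))$.

\paragraph{The followers.} Follower $r$, $1\le r\le G$, has the state set ${\cal W}_r$ and three kinds of classes.
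\begin{itemize}
\item \emph{Resetting.} The set $\{\#\}\times{\cal W}_r$ is a class. The state with the empty word has probability $1-\eta$, and the others share $\eta$ equally.
\item \emph{Copying.} Whenever $w$ and its extension $w\beta$ belong to ${\cal W}_r$, and $e$ is the parity of the length of $w$, the states $([e,\beta],w)$ and $([e,\beta],w\beta)$ form a class, with probabilities $\eta$ and $1-\eta$.
\item \emph{Working.} For each $w\in{\cal W}_r$ of length $B_r$, the set $\Ord\times\{w\}$ is a class. Its distribution is $P_r^\nu$, for any $\nu$ whose message begins with $w$.
\end{itemize}
The copying classes are disjoint because of the parity condition. A follower never alters a signal. On an ordinary segment, it keeps its ratchet state and releases an ordinary segment. The leader and the followers use the interaction time $\tau=\ln(1/\eta)$. Initially, the leader is idle, and each follower holds the first $B_r$ bits of its message.

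\paragraph{The heater.} Its stages have the single class $\X^m$. They follow a straight path to the uniform distribution, starting from a positive distribution that gives each ordinary segment probability at least $e^{-1/(2K^2)}/|\Ord|$. By \eqref{eq:chain} and \eqref{eq:straight}, the heater can be chosen, independently of $\eta$, so that its expected work on every ordinary segment is at least $m\ln|\X|-\ln|\Ord|-1/K^2$.

\subsection{Analysis}

Fix $x^N$. Until \eqref{eq:final}, implied constants may depend on $A$, $q$ and $K$, but not on $\eta$, $N$ or $x^N$. A \emph{round} is the passage of one segment through the whole engine. A round is \emph{ready} if the sorter succeeds and the leader starts in an idle state. Given the past, a ready round is an \emph{update} with probability $\eta'=\eta(1-\eta)\ge\eta/2$. Otherwise the leader changes nothing in that round.

\emph{(a) Signals are rare.} The expected numbers of sorter failures and of updates are at most $\eta^2J$ and $\eta J$. The number of unsent bits increases only in such rounds, and by at most $B$. When the sorter succeeds and the leader is not idle, this number decreases by one with probability $(1-\eta)/2\ge1/4$. So the expected number of rounds of the latter kind is at most $4B(\eta+\eta^2)J$. Hence only $O(\eta J)$ rounds, in expectation, are updates or are not ready, and only these can carry a signal.

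\emph{(b) The followers are rarely wrong.} A \emph{fault} is a round in which the sorter fails, or in which some follower starts in a resetting or copying class and does not end in its state of probability $1-\eta$. For each follower and each signal, the latter has probability at most $2\eta$. By (a), the expected number of faults is $O(\eta^2J)$.

Call a round \emph{tainted} if a fault occurred before it, in or after the most recent earlier update (or at any earlier time, if there has been no update). Distinct tainted updates are caused by distinct faults. A tainted ready round is an update with conditional probability $\eta'$. The expected number of tainted ready rounds is therefore $O(\eta^2J)/\eta'=O(\eta J)$.

Call a round \emph{regular} if it is ready, untainted and not an update. This property is decided before the segment reaches the followers, and the expected number of irregular rounds is $O(\eta J)$. In a regular round, either nothing has changed since the start, or the last message was sent completely and copied without a fault. So every follower holds the correct prefix of the current message.

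\emph{(c) The work.} Let $t_i$ be the type of the $i$--th input segment, and let $\nu^{(i)}$ be the state of the estimator at the start of round $i$. In a regular round, the leader does no work, and all followers resample except with probability $O(\eta)$. The energies in their working classes do not depend on $\eta$. By \eqref{eq:chain}, the conditional expected work of the followers and the heater is at least
\begin{equation}
m\ln|\X|-\ln\frac1{Q_{\theta(\nu^{(i)})}(t_i)}-{\cal D}-\frac1{K^2}-O(\eta).
\end{equation}
In an irregular round, the stages after the sorter lose at most $O(\ln(1/\eta))$, since all their energies are of that order. Adding the expected work of the sorter and using \eqref{eq:multinomial}, we obtain
\begin{equation}\label{eq:total}
\frac{\langle W_N(x^N)\rangle}{J}\ge m\ln|\X|-\frac qJ\sum_{i=1}^J\E\sum_at_{i,a}\ln\frac1{\theta_a(\nu^{(i)})}-{\cal D}-\frac1{K^2}-O\Bigl(\eta\ln\frac1\eta\Bigr).
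\end{equation}

\emph{(d) The estimate is good.} Apply Lemma~\ref{lem:urn} with $P_a=(n\hat P_p(a)+1)/(n+A)$, and put $\rho_i=\sum_at_{i,a}\ln[P_a/\theta_a(\nu^{(i)})]$. Both $\Psi$ and $\rho_i$ are $O(1)$. The estimator changes only in updates and sorter failures, so summing the expected increments of $\Psi$ gives
\begin{equation}
\eta'\sum_{i=1}^J\E\Bigl[\mathbf 1\{\text{round $i$ is ready}\}\Bigl(\rho_i-\frac An\Bigr)\Bigr]\le O(1+\eta^2J).
\end{equation}
By (a), it follows that $\frac1J\sum_i\E\rho_i\le A/n+O(\eta+1/(\eta J))$. The average of the types $t_i$ is $\hat P_p$, and $\sum_a\hat P_p(a)\ln(1/P_a)\le\hat H_p(x^N)+A/n$. Substituting these bounds in \eqref{eq:total} and recalling that $n=qK^2$, we get
\begin{equation}\label{eq:final}
m\Delta(x^N)\le{\cal D}+\frac{2A+1}{K^2}+O\Bigl(\eta\ln\frac1\eta+\frac1{\eta J}\Bigr).
\end{equation}

Choose $\eta$ so small that the term $O(\eta\ln(1/\eta))$ is at most $1/K^2$, and let $J\to\infty$. The memory of the leader is absorbed by the error term in Lemma~\ref{lem:path}(c). We have thus established the following.

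\begin{Theorem}[Universal achievability]\label{thm:ach}
For all integers $q\ge4$ and $K\ge2$, there is an engine in ${\cal E}(m,s)$, fixed in advance and independent of $N$, such that
\begin{align}
\ln s&\le K\,\frac{A-1}2\,\ln q\,\Bigl[1+O\Bigl(\frac{\ln\ln q}{\ln q}+\frac{\ln^*q}{K}\Bigr)\Bigr],\label{eq:achmem}\\
\limsup_{N\to\infty}m\Delta_N&\le\frac{\pi^2}{2K}\Bigl[1+O\Bigl(\frac1{\ln q}+\frac{\ln K+\ln^*q}{K}\Bigr)\Bigr].\label{eq:achred}
\end{align}
The implied constants depend only on $A$.
\end{Theorem}

\section{The Optimal Redundancy}\label{sec:opt}

\begin{Theorem}[Optimal redundancy with memory]\label{thm:main}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item There are $c,C>0$, depending only on $A$, such that whenever $q\ge4$ and $\ln s\ge C\ln q\,\ln^*q$,
\begin{equation}
c\,\frac{\ln S_q(A)}{m\ln s}\le R(m,s)\le C\,\frac{\ln S_q(A)}{m\ln s}.
\end{equation}
\item If $A$ is fixed, $q\to\infty$ and $\ln s/(\ln q\,\ln^*q)\to\infty$, then
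\begin{equation}
R(m,s)=\Bigl(\frac{\pi^2}2+o(1)\Bigr)\frac{\ln S_q(A)}{m\ln s}.
\end{equation}
\end{enumerate}
\end{Theorem}

\begin{proof}
\emph{Lower bounds.} Let $N\to\infty$ in Theorem~\ref{thm:conv}. The ratio $\ln S_q(A)/\ln s$ is at most $1$ in (a), if $C$ is large, and it tends to zero in (b).

\emph{Upper bounds.} For $K\ge\ln^*q\ge2$, Theorem~\ref{thm:ach} gives an engine with at most $q^{C'K}$ states and redundancy $O(1/K)$ per segment, where $C'$ depends only on $A$. Taking $K=\lfloor\ln s/(C'\ln q)\rfloor$ and using \eqref{eq:shtarkov} proves (a). For (b), fix $\delta\in(0,1)$ and take $K=\lfloor(1-\delta)\ln s/\ln S_q(A)\rfloor$. Then $K/\ln^*q\to\infty$, so the brackets in \eqref{eq:achmem} and \eqref{eq:achred} tend to $1$. By \eqref{eq:shtarkov}, the engine eventually has at most $s$ states. Now let $\delta\to0$.
\end{proof}

Some lower bound on $s$ is needed in Theorem~\ref{thm:main}. Indeed, \eqref{eq:two} implies $I(\Theta;Y_{r-1})\le I(\Theta;Y_r)+\ln s_r+\sigma_r$. Summing over $r$ and using Lemma~\ref{lem:budget} and \eqref{eq:start}, we get
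\begin{equation}
mR(m,s)\ge(1-o(1))\ln S_q(A)-\ln s\qquad(q\to\infty).
\end{equation}
For example, if $\ln s\sim\frac12\ln S_q(A)$, the redundancy per segment is still of order $\ln q$, whereas the formula in Theorem~\ref{thm:main}(b) would make it bounded.

Since the converse holds for finite $N$, it also covers engines whose memory grows with the tape.

\begin{Corollary}[Regret over a finite tape]\label{cor:horizon}
Fix $m=qp$, with any $q\ge1$. There is $c>0$ such that for every multiple $N$ of $m$ and every $s\ge2$, every engine in ${\cal E}(m,s)$, even one designed for this $N$, has regret
\begin{equation}
N\Delta_N\ge\frac{cN}{\ln s}-\ln s.
\end{equation}
In particular, the regret is $\Omega(N/\ln N)$ if $s$ is at most polynomial in $N$, and regret $O(\ln N)$ requires $\ln s=\Omega(\sqrt N)$.
\end{Corollary}

\begin{proof}
Multiply the bound of Theorem~\ref{thm:conv}(a) by $J$, and note that the minimum in it is at least $(\ln2)/\ln s$.
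\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{Engines versus codes.} Suppose that the estimator of Lemma~\ref{lem:urn} is updated after every letter and used as a randomized probability assignment. It has at most $(n+1)^{A-1}$ states, and summing the lemma, with $P$ as in Section~\ref{sec:ach}, bounds its asymptotic redundancy by $2A/n$ per letter. So $O((q/\varepsilon)^{A-1})$ states suffice for redundancy $\varepsilon\le1$ per segment. By Theorem~\ref{thm:conv}(b), an engine needs $S_q(A)^{(\pi^2/2-o(1))/\varepsilon}$ states as $q\to\infty$ and $\varepsilon\to0$. Every engine with memory defines a code \cite{Merhav26}, but a finite--state code need not have a counterpart among engines of comparable size.

\paragraph{The assumptions.} Continuous time enters the converse only through Lemma~\ref{lem:cycle}(b). That inequality fails for general reversible discrete--time kernels, such as the exact exchange of two states, so we make no claim about the discrete--time ratchets of \cite{BMC17}. On the achievability side, we charge only for internal states, as the class ${\cal E}(m,s)$ prescribes. We have not optimized the number of memoryless stages, the interaction times, or the length of tape that the leader needs in order to learn.

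\paragraph{Open problems.} Our construction needs five spare segments, and we have no matching upper bound for $q\le3$. For fixed $q\ge4$, we have determined the order of $R(m,s)$ but not its leading constant. The range between $\ln s\approx\ln S_q(A)$ and $\ln s\approx\ln q\,\ln^*q$ is also open. Finally, Corollary~\ref{cor:horizon} shows that the regret plus $\ln s$ is $\Omega(\sqrt N)$, and we do not know whether this order can be attained.

\appendix

\section{Two Elementary Inequalities}\label{app:elem}

These are standard variants of the inequalities of Pinsker and Bernstein. All random variables here take finitely many values.

\begin{Lemma}\label{lem:elem}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\E e^{-X}\le1$ and $\E X\le\sigma$, then $\E X_-\le\sqrt{2\sigma}$ and $\E X_+\le\sigma+\sqrt{2\sigma}$.
\item If $|\psi|\le1$ and $D(\mu\|\mu')\le\sigma$, then $\E_{\mu'}\psi-\E_\mu\psi\le\sqrt{2\sigma\,\E_{\mu'}\psi^2}+\sigma$.
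\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Since $X_-^2/2\le e^{-X}-1+X$, we have $\E X_-^2\le2\sigma$. Also $X_+=X+X_-$.

(b) Let $X=\E_{\mu'}\psi-\psi$ and $V=\E_{\mu'}X^2\le\E_{\mu'}\psi^2$. Since $\E_{\mu'}X=0$, $|X|\le2$ and $k!\ge2^{k-1}$, for $0<\lambda<1$ we have
\[
\ln\E_{\mu'}e^{\lambda X}\le\sum_{k\ge2}\frac{\lambda^k2^{k-2}V}{k!}\le\frac{\lambda^2V}{2(1-\lambda)}.
\]
The variational inequality $\lambda\E_\mu X\le D(\mu\|\mu')+\ln\E_{\mu'}e^{\lambda X}$, with $\lambda=1/(1+t)$, gives $\E_\mu X\le\sigma+\sigma t+V/(2t)$. Take the infimum over $t>0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:path}}\label{app:path}

Let $\lambda_j=2^{-j}\sqrt q$. Let $j_0$ be the least $j$ with $\lambda_j\le1/\ln q$, let $j_1$ be the least $j\ge j_0$ with $\lambda_j\le1/K$, and let $j_2$ be the least $j\ge j_1$ with $2^j\ge2(n+A)$. Then
\begin{equation}\label{eq:levels}
j_0\ln2=\tfrac12\ln q+O(\ln\ln q),\qquad j_2=O(\ln(qK)).
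\end{equation}

\emph{Step 1: the messages.} Write $\theta=\theta(\nu)$. The vector $\sqrt\theta=(\sqrt{\theta_a})_a$ lies on the unit sphere and in $(0,1]^A$. For each $j$, partition $(0,1]^A$ into dyadic cubes of side $2^{-j}$, each a product of intervals that are open on the left and closed on the right. The message specifies the nested cubes that contain $\sqrt\theta$ for $j=1,\ldots,j_2$, with $A$ bits per level. Thus $B=Aj_2$. Different values of $\sqrt{\theta_a}$ are at least $1/(2(n+A))$ apart, so the whole message determines $\theta$.

If two cubes of the same level differ by a nonzero multiple of $(1,\ldots,1)$, then all points of one have strictly larger norm than all points of the other. So at most one cube on each diagonal meets the sphere, and there are at most $A2^{j(A-1)}$ diagonals. Say that index $r$ has \emph{depth} $j$ if $B_r=Aj$. For such an index,
\begin{equation}\label{eq:count}
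\ln|{\cal W}_r|\le(A-1)j\ln2+\ln\bigl(A(Aj+1)\bigr).
\end{equation}

\emph{Step 2: rounding.} Let $g^{(j)}_a=2^{-j}\lceil2^j\sqrt{\theta_a}\rceil$, so that $g^{(j)}$ is the upper corner of the cube of level $j$, and let $\theta^{(j)}_a=(g^{(j)}_a)^2/\|g^{(j)}\|^2$. Then $1\le\|g^{(j)}\|^2\le A$. The vector $\sqrt{\theta^{(j)}}$ is the projection of $g^{(j)}$ onto the unit ball, so $\|\sqrt{\theta^{(j)}}-\sqrt\theta\|\le\sqrt A\,2^{-j}$.

Since $\sqrt{\theta_a}\le g_a^{(j+1)}\le g_a^{(j)}\le2g_a^{(j+1)}$, each of the pairs
\[
(\phi,\phi')=(\theta,\theta^{(j)}),\qquad(\theta^{(j+1)},\theta^{(j)}),\qquad(\theta^{(j)},\theta^{(j+1)})
\]
satisfies $\phi_a\le4A\phi'_a$ for all $a$. For these pairs,
\[
\chi^2(\phi\|\phi')=\sum_a\Bigl(\sqrt{\phi_a}-\sqrt{\phi'_a}\Bigr)^2\Bigl(1+\sqrt{\phi_a/\phi'_a}\Bigr)^2=O(4^{-j}).
\]
For $j\ge j_0$ we have $q4^{-j}\le1$, and hence
\begin{equation}\label{eq:chi}
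\chi^2(Q_\phi\|Q_{\phi'})=\bigl(1+\chi^2(\phi\|\phi')\bigr)^q-1=O(\lambda_j^2).
\end{equation}

\emph{Step 3: removing the fine digits.} The path begins with $Q_\theta$, at depth $j_2$, followed by $Q_{\theta^{(j_1)}}$, at depth $j_1$. This step costs $O(1/K^2)$ by \eqref{eq:chi}. The two indices contribute $O(\ln(qK))$ to the sum in (c).

Next, for $j=j_1-1,\ldots,j_0$, go straight from $Q_{\theta^{(j+1)}}$ to $Q_{\theta^{(j)}}$ in $\lceil K\lambda_j\rceil\le2K\lambda_j$ equal steps, at depth $j+1$. (There are no such steps if $j_1=j_0$.) By \eqref{eq:straight} and \eqref{eq:chi}, their total cost is
\[
O\Bigl(\sum_{j\ge j_0}\frac{\lambda_j}{K}\Bigr)=O\Bigl(\frac1{K\ln q}\Bigr).
\]
By \eqref{eq:count}, they contribute $O(K\sum_{j\ge j_0}j\lambda_j)=O(K)$ to the sum in (c).

\emph{Step 4: the main part of the path.} Put $Q=Q_{\theta^{(j_0)}}$. All remaining distributions are mixtures $\alpha Q+(1-\alpha)U$, at depth $j_0$. By data processing, a step from weight $\alpha$ to weight $\alpha'$ costs at most $d(\alpha\|\alpha')$. Let $\zeta=\pi/(2K)$, and run through the weights $\alpha_k=\cos^2(k\zeta)$, $k=0,\ldots,K-1$. Differentiation in the second argument shows that
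\[
d(\alpha_k\|\alpha_{k+1})=4\int_{k\zeta}^{(k+1)\zeta}\sin(y-k\zeta)\,\frac{\sin(y+k\zeta)}{\sin2y}\,dy,\qquad0\le k\le K-2.
\]
The fraction is at most $1$ for $y\le\pi/4$. For larger $y$, we have $\sin(y+k\zeta)\le\sin2y+\zeta$ and $\sin2y\ge\pi/2-y\ge(K-k-1)\zeta$. In both cases it is at most $1+1/(K-k-1)$. These $K-1$ steps therefore cost at most
\[
2\zeta^2\sum_{k=0}^{K-2}\Bigl(1+\frac1{K-k-1}\Bigr)\le\frac{\pi^2}{2K}\Bigl(1+\frac{\ln K}{K}\Bigr).
\]

\emph{Step 5: reaching $U$.} The remaining weight is $\alpha_*=\alpha_{K-1}\le\zeta^2$. Let $e_0=1$ and $e_{i+1}=\exp(e_i)$, and let $h$ be the least index with $e_h\ge\ln|\Ord|$. Since $|\Ord|\le(q+1)^A$, we have $h=O(\ln^*q)$. Continue through the weights $\alpha_*/e_1,\ldots,\alpha_*/e_h$, and finally $0$.

For $\alpha'<\alpha$, we have $d(\alpha\|\alpha')\le\alpha\ln(\alpha/\alpha')$. So each of the first $h$ steps costs at most $(\alpha_*/e_i)\ln e_{i+1}=\alpha_*$. By convexity, the last step costs at most $(\alpha_*/e_h)D(Q\|U)\le\alpha_*$. The total is $O((\ln^*q)/K^2)$.

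Steps 4 and 5 use $K+h$ indices of depth $j_0$. By \eqref{eq:levels} and \eqref{eq:count}, they contribute at most $(K+h)[\frac{A-1}2\ln q+O(\ln\ln q)]$ to the sum in (c). The number of indices and their depths do not depend on $\nu$, and (a) holds by construction. Adding the contributions of Steps 3--5 gives (b) and (c). \qed

\end{document}
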